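# How much information survives vertex misalignment in a network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A changepoint in a network time series may lie in the marginal or in the joint distributions of the latent positions, and misaligned vertex labels obscure the second kind. We quantify this loss. Consider two known latent position processes on a fixed number of times. They are observed through random dot product graphs in which an unknown set of vertices, at least a constant fraction, is shuffled. We give an explicit dissimilarity that determines the Hellinger distance between the two observed series, up to constant factors in the distance and the graph density and a superpolynomially small error.

Both processes may be dependent across time and singular. We assume positions away from degenerate values, at least polylogarithmic degrees, and at least polylogarithmically many vertices near each position. We also require either a fraction of independently redrawn vertices or a connected finite state space. Above dimension one, the lower bound needs recognizable pure vertices.

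As consequences, the changepoint of a fixed Atlanta model can be localized consistently if and only if the number of correctly labeled vertices grows faster than $\sqrt n$. Under full shuffling in dimension $d$, changes visible only in $k$ times jointly first become detectable at degree $n^{2(k-2)/(d(k-1))}$.

## 1 Introduction

Most methods for dynamic networks, including the Euclidean mirror of Athreya et al. (2025), assume that vertices can be followed over time. Chen et al. (2026) ask what happens to changepoint localization when they cannot, and study two examples. In their *London* model the change affects the one-time marginals of the latent position process (LPP), and shuffling is harmless. In their *Atlanta* model it affects only joint distributions, and shuffling defeats the estimators they examine. They leave open what happens between these extremes and how a dissimilarity should be chosen. Their negative results also do not exclude a better estimator.

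The closest theory concerns the *broken sample* problem (DeGroot et al., 1971), in which two samples are observed without their pairing. Bai and Hsing (2005) and Jiao et al. (2025) determine when dependence between two such samples can be detected against independence; see also Paslev and Huleihel (2023) and Gong et al. (2026). A changepoint problem is different in three ways. It involves many times, it compares two laws that are both dependent, and its labels may be partly right. The second moment calculation under a product null, which drives that theory, is then unavailable. In other related work, Wang and Hu (2026) study recovery of the matching among several views, and Dan (2026) studies two-sample testing for independent unlabeled graphs.

Theorem 1 gives one formula for the information left after misalignment, valid for every pair of LPPs satisfying (A1)–(A3) below. It has two terms. The first needs no labels: a difference in the joint law of $k$ times contributes its squared $\chi^2$-type norm, measured at the resolution of the graph, with weight $n^{2-k}$. The second comes from correctly labeled vertices hidden among the others. London is the case $k=1$ and Atlanta is the case $k=2$. Under these assumptions, the formula has the following consequences.

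- For fixed positive scalar LPPs with regular marginals, it classifies the changes that survive full shuffling (Theorem 2).
- For the Atlanta model with fixed parameters, it gives the exact order of misalignment that any estimator can tolerate (Corollary 2).
- It yields a density threshold for each $k$, and a third model attains every one of them (Theorem 3).

The proofs adapt several known ideas. We pass between graphs and independent observations with the Bernoulli factories of Nacu and Peres (2005). Reading dependence from fluctuations of unlabeled counts goes back to Smoluchowski, and Jiao et al. (2025) do so for two samples. Our tests use Wick products of such fluctuations. Hiding a signal among independent points resembles the privacy blanket of Balle et al. (2019), and our contiguity argument is modeled on Yudovich's $L^q$ method for uniqueness. All proofs are in the Appendix.

**Notation.** We fix $m\ge2$, $d\ge1$ and $\eta\in(0,1/2)$, and write $[m]=\{1,\dots,m\}$. Positive constants $c,C$ depend only on $(m,d,\eta)$ and may change from line to line. We take $n\ge C$. The symbol $\varepsilon_n$ denotes a quantity bounded by $Ce^{-c\log^2n}$. For a signed measure $\nu$ on trajectories and $S\subseteq[m]$, $\nu_S$ is its marginal on the times in $S$. The Hellinger distance is defined by $H^2(F,F')=1-\sum\sqrt{FF'}$. We set $0/0=0$.

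## 2 Vertex misalignment: information and dissimilarity

### 2.1 Shuffling an unknown set of vertices

Let $\mathcal X=\{x\in(\{0\}\cup[\eta,1])^d:0<\|x\|\le1-\eta\}$. For $d=1$ this is $[\eta,1-\eta]$. An LPP is a law on $\mathcal X^m$. Draw $n$ independent trajectories $X^i$ from it. Given these, join $i$ and $j$ at time $t$ with probability $\rho\langle X^i_t,X^j_t\rangle$, independently over pairs and times. Degrees are of order $\Delta=n\rho$, and we assume $\log^2n\le\Delta\le n$.

**Definition 1 (Hidden shuffling).** Let $0\le s\le(1-\eta)n$. A uniformly random, unobserved set of $s$ vertices is *aligned* and keeps its labels. The other labels are permuted uniformly among themselves, independently at each time.

This is the $\alpha$-shuffling of Chen et al. with $\alpha=1-s/n$, except that the analyst is not told which vertices are aligned.

For two LPPs $P$ and $Q$, let $H_n$ be the Hellinger distance between the laws of the two observed series. A *consistent* test, one whose two error probabilities vanish, exists exactly when $H_n\to1$. All of $P,Q,\rho,s$ may depend on $n$. Put
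$$\mu=(P+Q)/2,\qquad \nu=Q-P,\qquad \pi=\mu_1\otimes\cdots\otimes\mu_m .$$

**(A1) Nondegeneracy.** One of the following holds.

- (a) $P\ge\eta\pi$ and $Q\ge\eta\pi$.
- (b) $P$ and $Q$ have the same finite support, and both give probability at least $\eta$ to each trajectory in it. For each $t$, the states possible at time $t$ form a connected graph, where two states are adjacent if they occur at time $t$ in two possible trajectories that agree at all other times.

**(A2) Crowding.** For some $L\ge\log^2n$, every $t$ and every $x\in\operatorname{supp}\mu_t$,
$$n\,\mu_t\{x':\|x'-x\|\le\Delta^{-1/2}\}\ge L .$$

**(A3) Pure vertices.** At each time, some function of the graph returns the sets $I_1,\dots,I_d$ of vertices lying on the $d$ coordinate axes, and each $|I_a|\ge\eta n$. This holds under both $P$ and $Q$, except with probability $e^{-\eta\log^2n}$.

Condition (A1a) says that a fraction $\eta$ of the vertices is redrawn at each time, like the junk vertices of graph matching (Lyzinski and Sussman, 2020). It leaves the temporal dependence of the other vertices unrestricted. Condition (A1b) covers London and Atlanta. Condition (A2) says that each vertex has about $L$ or more others within its estimation error. Condition (A3) is automatic for $d=1$. For $d\ge2$ it removes the rotational nonidentifiability of the model.

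### 2.2 A dissimilarity that measures the surviving information

Let $\Pi_\lambda(\cdot\mid x)$ be the law of $d$ independent Poisson variables with means $\lambda x_1,\dots,\lambda x_d$. A superscript $\lambda$ on a measure denotes its image when $\Pi_\lambda$ is applied independently at each time. This blurs positions at scale $\lambda^{-1/2}$.

**Definition 2.** Let $D(\lambda)^2=D_0(\lambda)^2+D_1(\lambda)^2$, where
$$D_0(\lambda)^2=\sum_{\emptyset\ne S\subseteq[m]}n^{2-|S|}\sum_y\frac{\nu^\lambda_S(y)^2}{\pi^\lambda_S(y)},\qquad D_1(\lambda)^2=\sum_y\frac{s^2\,\nu^\lambda(y)^2}{n\,\pi^\lambda(y)+s\,\mu^\lambda(y)} .$$

Both terms are nondecreasing in $\lambda$, by Poisson thinning and convexity of $(a,b)\mapsto a^2/b$.

**Theorem 1.** *Under (A1)–(A3),*
$$c\min\{1,D(c\Delta)\}-\varepsilon_n\;\le\;H_n\;\le\;C\,D(C\Delta)+\varepsilon_n .$$
*A consistent test exists if $D(c\Delta)\to\infty$, and only if $D(C\Delta)\to\infty$. The upper bound and the "only if" do not require (A3).*

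The tests behind the lower bound never estimate the vertex correspondence.

Some condition like (A1) is necessary. Take two scalar states and $m\ge3$. Let $P$ and $Q$ be uniform on the trajectories that visit the first state an even and an odd number of times, respectively. For $s=0$ we have $D^2\asymp n^{2-m}\to0$. Yet the degrees reveal the states, and for odd $n$ the parity of the total number of visits separates $P$ from $Q$.

**Corollary 1.** *Assume (A1), (A2) and $s=0$. If $P$ and $Q$ agree on every set of $k-1$ times, then $H_n^2\le Cn/L^{k-1}+\varepsilon_n$, and no test is consistent unless $n/L^{k-1}\to\infty$.*

Each additional time needed to see a change therefore divides this bound by $L$. The Poisson blur enters through the following reduction.

**Proposition 1.** *There are two randomized procedures, not depending on $X^1,\dots,X^n\in\mathcal X$, that achieve the following up to total variation $\varepsilon_n$.*

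*(a) From independent $Y^i\sim\Pi_{C\Delta}(\cdot\mid X^i)$, generate the graph.*

*(b) From the graph and sets $I_a$ of at least $\eta n$ vertices on the $a$th axis, $a\in[d]$, generate independent $Y^i\sim\Pi_{c\Delta}(\cdot\mid X^i)$.*

## 3 Three cities: London, Atlanta and Paris

We begin with positive scalar LPPs, the setting of the London and Atlanta models.

**Theorem 2.** *Let $d=1$, and let $P\ne Q$ be fixed LPPs satisfying (A1). Suppose $\mu_t[x-h,x+h]\ge\eta h$ for all $t$, $x\in\operatorname{supp}\mu_t$ and $0<h\le1$.*

*i. If $s/\sqrt n\to\infty$, a consistent test exists.*

*ii. If $s=0$, a consistent test exists if and only if some $\nu_t\neq0$, or some $\nu_S$ with $|S|=2$ has no density in $L^2(\pi_S)$.*

*iii. If every $\nu_t=0$ and $\nu$ has a density in $L^2(\pi)$, a consistent test exists if and only if $s/\sqrt n\to\infty$.*

For $m=2$ and a product law $P$, part ii is the network analogue of the criterion of Bai and Hsing and of Jiao et al. In general it shows that some changes with constant marginals survive full shuffling, while no change confined to three or more times does.

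Recall the two models. The London walk starts at a fixed point and steps right with probability $p$ before the changepoint and $q$ after it. The Atlanta walk starts from the uniform law on $N$ equally spaced states. It steps to each available neighbor with probability $p$ before the changepoint and $q$ after it.

**Corollary 2.** *Fix $m$, a state space inside $(0,1)$, and $p\ne q$. Take $p,q\in(0,1)$ for London and $p,q\in(0,1/2)$ for Atlanta. Consider two or more candidate changepoints that give distinct LPPs, and let $n\to\infty$. The London changepoint can be localized consistently for every $s$. The Atlanta changepoint can be localized consistently if and only if $s/\sqrt n=(1-\alpha)\sqrt n\to\infty$.*

In this regime, the failure that Chen et al. found under full shuffling is thus shared by every estimator. They also showed that partial shuffling only rescales the population $d_{MV}$ mirror. Corollary 2 locates the point at which partial alignment stops being enough.

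Neither model exhibits the terms with $|S|\ge3$. The next one isolates them by a parity construction.

**Model (Paris).** Let $m=k$ and $b=1/(4\sqrt d)$. Let $\mu_0$ spread mass $1/2$ uniformly on the cube $[b,2b]^d$, and put mass $1/(2d)$ on each point $\frac{ab}{2d}e_a$, $a\in[d]$. A vertex draws a home position from $\mu_0$ and a set $U\subseteq[k]$. It is at home at the times in $U$, and at a fresh draw from $\mu_0$ at every other time. The set $U$ is uniform over sets of even size under $P$, and over sets of odd size under $Q$.

These two laws do not depend on $n$, and they agree on every set of $k-1$ times.

**Theorem 3.** *In the Paris model, suppose $K:=\Delta^{d/2}\le n/\log^3n$, and put*
$$J_n=\frac{K^{k-1}}{n^{k-2}}+\min\Big\{s,\ \frac{s^2K^{k-1}}n\Big\}.$$
*Then $H_n^2\asymp\min\{1,J_n\}$, and a consistent test exists if and only if $J_n\to\infty$.*

Under full shuffling, the threshold is therefore
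$$\Delta\gg n^{\frac{2(k-2)}{d(k-1)}} .$$
By Corollary 1, no pair satisfying (A1) with $L\ge cn/K$ that agrees on $k-1$ times is detectable sooner. For $d\ge2$, three-time changes appear at degree $n^{1/d}$ and four-time changes at $n^{4/(3d)}$. The thresholds accumulate at $n^{2/d}$, where the estimation error reaches the spacing between vertices. Dense scalar graphs sit exactly at the threshold for $k=3$.

A change too faint to detect in one window can still be localized in a long series.

**Corollary 3.** *Let a fully shuffled series consist of $B\ge3$ independent blocks of $m$ times. The first $\tau$ blocks have LPP $P$ and the rest have LPP $Q$. If $0<H_n^2\le1/2$, the minimax value of $\mathbb E|\hat\tau-\tau|$ over $1\le\tau<B$ is of order $\min\{B,H_n^{-2}\}$. For the Paris model with $d=1$, $\rho=1$ and $k\ge4$, this is $\min\{B,n^{(k-3)/2}\}$.*

## 4 Conclusion and discussion

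Under (A1)–(A3), the distinction between marginal and joint information is the first step of a hierarchy. Without labels, a feature of $k$ times carries weight $n^{2-k}$. For $k\ge2$ it can be detected consistently only if its norm at the resolution of the graph grows enough to offset that weight. Correct labels add a separate term, even when one does not know which labels are correct.

Three limitations remain. The tests use the two laws being compared, and we have not studied adaptation to unknown laws. The constants depend on $m$, so long series are covered only through independent blocks. Finally, a lower bound in dimension $d\ge2$ without pure vertices would need a version of $D$ that discounts rotations.

## Appendix: Proofs of theoretical results

### A.1 Proof of Proposition 1

A *$p$-coin* is a Bernoulli($p$) variable. A procedure that turns coins of unknown bias into a new coin is *fast* if the number of coins it uses has exponential tails, uniformly over the biases considered.

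Nacu and Peres (2005, Theorem 1) give a fast procedure for $2p$ on $[0,\frac12-\epsilon]$. Products and compositions of fast procedures are fast (their Propositions 12 and 14). Hence we can *amplify* $p$ to $Cp$ wherever $Cp\le1-c$.

As in their Proposition 16, a series $f(p)=\sum_jc_jp^j$ with $0\le c_j\le1$ has a fast procedure on $\{p\le1-c,\ f(p)\le1-c\}$, with constants depending only on $c$. To see this, put $r=1-c/2$ and draw $j$ with probability $(1-r)r^j$. Multiply a $c_j$-coin by $j$ independent $(p/r)$-coins, and amplify by $1/(1-r)$.

**Part (a).** Let $\ell=C\Delta$ be an integer. Splitting a Poisson($\ell x$) count uniformly into $\ell$ bins gives $\ell$ independent coins of bias $p=1-e^{-x}$. The series $-\log(1-p)$ converts these into $x$-coins. To obtain an $\langle X^i,X^j\rangle$-coin, choose a uniform coordinate, multiply the coins of $i$ and $j$ for that coordinate, and amplify by $d$.

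For each pair, do this with probability $\rho$, and otherwise place no edge. With unlimited coins this generates the graph exactly. The costs of the pairs are independent, and $\mathbb Ee^{\gamma\,\mathrm{cost}}\le1+\rho$ for a constant $\gamma>0$. So a given vertex runs out of coins with probability at most $e^{\Delta-\gamma\ell}\le e^{-\Delta}$. A union bound finishes the proof.

**Part (b).** Fix $a$ and write $I=I_a$. Let $z_i$ be the $a$th coordinate of $X^i$, and let $\bar z\in[\eta,1-\eta]$ be its average over $I$. For $j\in I$ and $i\ne j$, the adjacency entry $A_{ij}$ is a $\rho z_iz_j$-coin. We read only such entries. An entry readable for two values of $a$ is identically zero, so the $d$ runs are independent.

*A routine.* We first make a $z_i$-coin from $\rho z_i\bar z$-coins and $\rho\bar z^2$-coins. Let $h=\lceil1/\rho\rceil$. The maximum of $h$ independent $\rho u$-coins has bias
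$$p=1-(1-\rho u)^h\le1-(1-u)^2 .$$
The series $u=(1-(1-p)^{1/h})/\rho$ has coefficients in $[0,1]$, so we obtain $z_i\bar z$-coins and $\bar z^2$-coins. The series $\frac\eta2(1-p)^{-1/2}$ at $p=1-\bar z^2$ gives an $\eta/(2\bar z)$-coin. Multiplying and amplifying gives a $z_i$-coin.

The number of coins used satisfies $\mathbb Ee^{\gamma\rho\,\mathrm{cost}}\le2$ for a constant $\gamma>0$. Each output has probability zero or at least $\eta$. Hence, with $e^\beta=2/\eta$,
$$\mathbb E[e^{\gamma\rho\,\mathrm{cost}-\beta};\ \text{output}=o]\le\mathbb P(\text{output}=o),\qquad o=0,1. \tag{1}$$

*The procedure.* A *call* of $i$ runs this routine and obtains its coins by *queries*. A query draws the pair $(i,J)$ for a $\rho z_i\bar z$-coin, or the pair $(J,J')$ for a $\rho\bar z^2$-coin, where $J,J'$ are fresh uniform elements of $I$. It is answered as follows.

- If the pair is off the diagonal and its entry is unread, the answer is that entry.
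- Otherwise, with probability $1-\rho$ the answer is $0$. With probability $\rho$ the query *recurses*: it calls both members of the pair and returns the product.

Each vertex has a budget of $T=\lfloor\delta n\rfloor$ queries, shared among its calls, where $\delta$ is a small constant. For the analysis, an oracle answers queries beyond the budget with fresh coins of the correct bias. The output for $i$ is the number of ones in a Poisson($\delta^2\Delta$) number of calls of $i$.

*Exactness.* We claim that every query and every call terminates and has the correct law given the past. Use induction on the total remaining budget. The claim for queries at budget at most $j$ implies the claim for calls at budget at most $j$. This implies the claim for queries at budget $j+1$, since a query spends one unit before it recurses. At budget zero only the oracle is used. The outputs are therefore independent Poisson($\delta^2\Delta z_i$) variables.

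*The oracle is rarely needed.* Fix a vertex $v$. In this step, $C$ does not depend on $\delta$. We use a standard exponential supermartingale bound: the probability that more than $3u$ events of an adapted sequence occur while their conditional probabilities sum to at most $u$ is at most $e^{-u}$.

There are at most $nT$ queries within budget. Each one not made by $v$ contains $v$ with conditional probability at most $2/(\eta n)$. Let $\mathcal N$ consist of $v$ and all vertices ever paired with $v$. Then $|\mathcal N|\le CT$ except with probability $e^{-T}$.

Now sum the conditional probabilities that a query contains $v$ and recurses. Queries $(v,J)$ contribute at most $\rho T|\mathcal N|/|I|$. So do queries $(i,J)$ with $i\ne v$, since they require $i\in\mathcal N$ and $J=v$. Queries $(J,J')$ contribute at most $2\rho nT|\mathcal N|/|I|^2$. The total is at most $C\delta^2\Delta$. Hence $v$ is called at most $C\delta^2\Delta$ times, except with probability $Ce^{-\delta^2\Delta}$.

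Give each call of $v$ the weight $e^{\gamma\rho\,\mathrm{cost}-\beta}$, where the cost counts its own queries only. Consider any query or call, and the product of all weights arising within it. By (1) and the induction above, the conditional expectation of this product on the event of answer $o$ is at most the correct probability of $o$. Consequently
$$\mathbb E\exp\big(\gamma\rho\,\#\{\text{queries by }v\}-\beta\,\#\{\text{calls of }v\}\big)\le1 .$$
So, except with probability $Ce^{-\delta^2\Delta}$, the vertex $v$ makes at most $C\delta^2n$ queries. This is less than $T$ for small $\delta$. A union bound over $v$ and $a$ completes the proof. ∎

### A.2 Estimates for the Poisson blur

From now on $\lambda\asymp\Delta$. Given a trajectory, let $Y'_t\sim\Pi_{4\lambda}(\cdot\mid X_t)$ independently over $t$. Obtain $Y_t$ by keeping each count with probability $1/4$, and let $\mathsf T(y\mid y')$ be this thinning kernel. Put
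$$\mathcal H_S=L^2(\pi_S^\lambda),\qquad \zeta_t=\mathsf T(\cdot\mid Y_t')/\mu_t^\lambda,\qquad \zeta_S=\bigotimes_{t\in S}\zeta_t,\qquad f_S^\lambda=\nu_S^\lambda/\pi_S^\lambda .$$
Then $\langle u,\zeta_S\rangle=\mathbb E[u(Y_S)\mid Y']$ and $f_S^\lambda=\mathbb E_Q\zeta_S-\mathbb E_P\zeta_S$. Also $D_0(\lambda)^2=\sum_Sn^{2-|S|}\|f^\lambda_S\|^2$.

With $X_t\sim\mu_t$, define the contraction $E_tf(y)=\mathbb E[f(Y'_t)\mid Y_t=y]$ from $L^2(\mu_t^{4\lambda})$ to $L^2(\mu_t^\lambda)$. It satisfies $f_S^\lambda=(\bigotimes_{t\in S}E_t)f_S^{4\lambda}$.

**Lemma 1.** *Assume (A2).*

*(i) On $\operatorname{supp}\mu_t$, $\mathbb E[\|\zeta_t\|^2\mid X_t=x]\le Cn/L$. Under $P$ and under $Q$,*
$$\mathbb E\langle u,\zeta_S\rangle^2\le C(n/L)^{|S|-1}\|u\|^2\qquad(u\in\mathcal H_S).$$

*(ii) For each $\epsilon>0$ and all large $n$, there is a set $\mathcal Y_t$ such that, for all $f$,*
$$\|1_{\mathcal Y_t}E_tf\|_\infty^2\le C_\epsilon(n/L)\|f\|^2,\qquad \|1_{\mathcal Y_t^c}E_tf\|\le\epsilon\|f\| .$$

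*Proof.* The Charlier polynomials are defined by $\sum_jC_j(y;u)z^j/j!=(1+z)^ye^{-uz}$. They form an orthogonal basis under Poisson($u$), with squared norms $j!u^j$.

(i) By (A2) and Jensen's inequality, $1/\mu^\lambda_t(y)$ is at most $n/L$ times an average of $1/\Pi_\lambda(y\mid x')$ over $\|x'-x\|\le\Delta^{-1/2}$. So it suffices to bound
$$\mathbb E_x\sum_y\mathsf T(y\mid Y')^2/\Pi_\lambda(y\mid x')$$
for such $x'$. This expression factors over coordinates. The points $x$ and $x'$ have the same zero coordinates, and each of these contributes the factor $1$.

For another coordinate $a$, put $u=4\lambda x_a$ and $u'=4\lambda x'_a$. Then $u/u'\le2$ and $h:=(u-u')^2/u'\le C$. The generating function gives
$$\mathbb E[C_j(Y;u'/4)\mid Y']=4^{-j}C_j(Y';u'),\qquad C_j(y;u')=\sum_i\binom ji(u-u')^{j-i}C_i(y;u).$$
By Parseval's identity, the factor equals
$$\sum_j4^{-j}\frac{\mathbb E_xC_j(Y';u')^2}{j!\,u'^j}=\sum_j4^{-j}\sum_{i\le j}\binom ji\Big(\frac u{u'}\Big)^i\frac{h^{j-i}}{(j-i)!}\le e^h\sum_j(3/4)^j .$$
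This proves the first claim.

For the second, fix $t_0\in S$ and let $u[\zeta_{t_0}]$ be the contraction of $u$ with $\zeta_{t_0}$. Since $P,Q\le2\mu$, Jensen's inequality gives $\mathbb E\|u[\zeta_{t_0}]\|^2\le2\|u\|^2$. Now use
$$|\langle u,\zeta_S\rangle|\le\|u[\zeta_{t_0}]\|\prod_{t\in S\setminus\{t_0\}}\|\zeta_t\|$$
and the conditional independence of the $\zeta_t$ given $X$.

(ii) Let $\mathcal Y_t$ be the set of $y$ for which some $x\in\operatorname{supp}\mu_t$ has $|y_a-\lambda x_a|\le M\sqrt{\lambda x_a}$ for all $a$. On this set, (A2) and Stirling's formula give
$$\mu_t^\lambda(y)\ge c_M\frac Ln\prod_a(1+y_a)^{-1/2},\qquad \sup_{y'}\mathsf T(y\mid y')\le C\prod_a(1+y_a)^{-1/2}.$$
The first bound follows from $E_tf(y)^2\le\sum_{y'}f(y')^2\mu_t^{4\lambda}(y')\mathsf T(y\mid y')/\mu_t^\lambda(y)$.

For the second bound, Jensen's inequality lets us replace $E_tf(Y)$ by $\mathbb E[f(Y')\mid Y,X]$. Given $X=x$, this conditional expectation maps the normalized Charlier product of multidegree $j$ in $Y'$ to $2^{-|j|}c_j(Y)$. Here $c_j$ is the corresponding normalized product for $Y$. By Cauchy–Schwarz,
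$$\|1_{\mathcal Y_t^c}E_tf\|^2\le\|f\|^2\sup_x\sum_j4^{-|j|}\,\mathbb E_x[c_j(Y)^2;\ Y\notin\mathcal Y_t].$$
We have $\mathbb P_x(Y\notin\mathcal Y_t)\le d/M^2$. For each $j$, the fourth moment of $c_j(Y)$ is bounded uniformly over Poisson means at least $1$. Each expectation above is thus at most $1$ and tends to zero uniformly as $M\to\infty$. Take $M$ large. ∎

Lemma 1(i) and Cauchy–Schwarz give two bounds. For unit vectors $u\in\mathcal H_U$ and $v\in\mathcal H_{S\setminus U}$, where $\emptyset\ne U\subsetneq S$,
$$n^{2-|S|}\|f^\lambda_S\|^2\le\frac{Cn}{L^{|S|-1}},\qquad n^{1-|S|/2}\,|\langle f^\lambda_S,u\otimes v\rangle|\le CL^{1-|S|/2}. \tag{2}$$

### A.3 Proof of Theorem 1: upper bound and necessity

Apply Proposition 1(a) at each time to the shuffled positions. It then suffices to study the $n\times m$ *table* of shuffled $\Pi_\lambda$-observations, with $\lambda=C\Delta$. We show that its two laws are within Hellinger distance $CD(\lambda)+\varepsilon_n$, and that they admit no consistent test when $D(4\lambda)$ is bounded. Passing to subsequences then gives the "only if". Let $P_\theta=P+\theta\nu$ for $\theta\in[0,1]$.

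**Lemma 2.** *Assume (A1), and draw at least $\eta n/2$ independent trajectories from $P_\theta$. Conditionally on an event of probability at least $1-e^{-cn}$, the multiset of positions at each time $t$ is the union of a remainder and $\lfloor cn\rfloor$ "free" points of law $\mu_t$. The free points at all times are independent of each other and of the remainders.*

*Proof.* Let $v(z)=(\delta_{z_1},\dots,\delta_{z_m})$. We find $r\le C$ and a fixed $w$ such that the law of $\sum_{i\le r}v(X^i)$ dominates $c$ times the law of $w+v(Z)$, where $Z\sim\pi$. The lemma then follows by splitting the trajectories into groups of $r$ and applying a Chernoff bound.

Under (A1a), take $r=1$ and $w=0$. Under (A1b), fix a possible trajectory $x^0$. By connectivity, each $z\in\operatorname{supp}\pi$ satisfies
$$v(z)=v(x^0)+\sum_j\big(v(a^z_j)-v(b^z_j)\big)$$
for boundedly many possible trajectories $a^z_j,b^z_j$. Put $w=\sum_{z,j}v(b^z_j)$. Then each $w+v(z)$ is a sum of the same number $r$ of possible trajectories, and so has probability at least $\eta^r$. ∎

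**Lemma 3.** *Let $F_\theta$, $0\le\theta\le1$, be laws on a countable set that are polynomial in $\theta$. Suppose that for each $\theta$ there are a random element $\Xi$, a random variable $V$ and an event $\Omega$ with*
$$F_\theta\ge c\,\mathbb P(\Xi\in\cdot\,,\Omega),\qquad\big\|\dot F_\theta-\mathbb E[V;\Xi\in\cdot\,,\Omega]\big\|_1\le\varepsilon_n,\qquad\|V\|_2\le R .$$

*(i) Then $H(F_0,F_1)\le CR+\varepsilon_n$.*

*(ii) Suppose also that for every $\epsilon>0$ there is $V'$ with $\|V-V'\|_2\le\epsilon$ and $\limsup_n\sup_\theta\|V'\|_q\le C_*q$ for all $q\ge2$, where $C_*$ does not depend on $\epsilon$ or $q$. Then $F_0$ and $F_1$ are mutually contiguous.*

*Proof.* (i) Let $a_\theta=\mathbb E[V;\Xi=\cdot\,,\Omega]$ and $\bar b=\int_0^1|\dot F_\theta-a_\theta|\,d\theta$. Cauchy–Schwarz gives $\sum a_\theta^2/F_\theta\le CR^2$. Differentiating $\sqrt{F_\theta+\bar b}$ gives, pointwise,
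$$|\sqrt{F_1}-\sqrt{F_0}|\le\frac12\int_0^1\frac{|a_\theta|}{\sqrt{F_\theta}}\,d\theta+\frac32\sqrt{\bar b}.$$
Take $\ell^2$ norms.

(ii) For events $\mathcal E_n$, put $p_n(\theta)=F_\theta(\mathcal E_n)$. Hölder's inequality gives
$$|p_n'|\le C\|V'\|_q\,p_n^{1-1/q}+\epsilon+\varepsilon_n .$$
The $p_n$ are thus uniformly Lipschitz for large $n$. Every subsequential limit $p$ satisfies $|p'|\le CC_*q\,p^{1-1/q}$ almost everywhere, for all integers $q\ge2$. Optimizing over $q$ gives $|p'|\le CC_*\,p\log(e^2/p)$. By Osgood's lemma, $p$ vanishes identically if it vanishes at one endpoint. ∎

We change $P$ into $Q$ separately on the shuffled and on the aligned vertices. Both steps use the following size-biasing identity. Take $G-1$ independent draws from a discrete law $\omega$ and add a fixed point $y$. The resulting histogram has density $\hat\omega(y)/\omega(y)$ with respect to the histogram of $G$ independent draws, where $\hat\omega$ is the empirical law.

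**Step 1: the shuffled vertices.** Reveal the aligned set. The $m$ column histograms of the other $n'=n-s$ rows are then sufficient for this change. Let $F_\theta$ be their law under $P_\theta$. Then $\dot F_\theta$ is $n'$ times the signed law obtained from $n'-1$ trajectories drawn from $P_\theta$ and one drawn from $\nu$.

Apply Lemma 2 to the $n'-1$ trajectories and add one more free point at each time. Let $\Xi$ be the resulting histograms after blurring. Let $\hat\mu_t$ be the empirical law of the $G\asymp n$ blurred free points at time $t$. Define
$$V=n'\Big(\bigotimes_t\hat\mu_t\Big)(f^\lambda_{[m]}),\qquad\Lambda=\int\prod_t\hat\mu_t(\phi_{t,x_t})\,P_\theta(dx),\qquad\phi_{t,x}=\frac{\Pi_\lambda(\cdot\mid x)}{\mu_t^\lambda}.$$
Size-biasing in each column gives $F_\theta\ge\frac12\mathbb E[\Lambda;\Xi\in\cdot]$. It also gives $\dot F_\theta=\mathbb E[V;\Xi\in\cdot]$ up to $\ell^1$ error $Cne^{-cn}$.

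Write $\hat\mu_t=\mu^\lambda_t+G^{-1/2}\mathbb G_t$. Then
$$V=n'\sum_{S\ne\emptyset}G^{-|S|/2}\Big(\bigotimes_{t\in S}\mathbb G_t\Big)(f^\lambda_S). \tag{3}$$
The empirical processes $\mathbb G_t$ are independent and centered, with covariance operators at most the identity. Hence $\|V\|_2\le CD_0(\lambda)$, which is at most $C\sqrt n$ by (2).

Since $\phi_{t,x}=\mathbb E[\zeta_t\mid X_t=x]$, the variable $\hat\mu_t(\phi_{t,x})$ averages $G$ independent nonnegative terms with mean $1$ and second moment at most $Cn/L$. It is therefore below $1/2$ with probability at most $e^{-cL}$. By Markov's inequality, the event $\Omega=\{\Lambda\ge2^{-m-1}\}$ has probability at least $1-2me^{-cL}$. So $\mathbb E[|V|;\Omega^c]\le\varepsilon_n$, and Lemma 3(i) yields
$$H(F_0,F_1)\le CD_0(\lambda)+\varepsilon_n .$$

Now suppose $D_0(4\lambda)$ is bounded. Define $V'$ by replacing $f_S^\lambda$ in (3) with $(\bigotimes_{t\in S}1_{\mathcal Y_t}E_t)f_S^{4\lambda}$. Lemma 1(ii) gives $\|V-V'\|_2\le C\epsilon D_0(4\lambda)$. With Bernstein's inequality it also gives, for fixed $q,\epsilon$ and large $n$,
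$$\|\mathbb G_t(1_{\mathcal Y_t}E_tf)\|_q\le(C\sqrt q+C_\epsilon qL^{-1/2})\|f\|\le C\sqrt q\,\|f\| .$$
The right side is comparable to the $L^q$ norm of a centered Gaussian of variance $\|f\|^2$. We may therefore replace these functionals by independent isonormal Gaussian processes, one time at a time and conditionally on the others. This costs a constant factor in the $L^q$ norm of each term of $V'$.

Latała (2006, Theorem 1) bounds the $L^q$ norm of a decoupled Gaussian chaos with coefficient tensor $A$ by $C\sum_{\mathcal P}q^{|\mathcal P|/2}\|A\|_{\mathcal P}$. Here $\mathcal P$ runs over partitions of the index set, and $\|A\|_{\mathcal P}$ is the supremum of $\langle A,\bigotimes_{U\in\mathcal P}u_U\rangle$ over unit vectors $u_U$. The bound extends to square-summable tensors by approximation.

Apply it to $A=n^{1-|S|/2}f_S^{4\lambda}$. The one-block norm is at most $D_0(4\lambda)$. By (2), every other norm is at most $CL^{1-|S|/2}$. Hence
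$$\|V'\|_q\le C\big(\sqrt q\,D_0(4\lambda)+q+q^{m/2}L^{-1/2}\big).$$
Since $L\to\infty$, Lemma 3(ii) shows that $F_0$ and $F_1$ are mutually contiguous.

**Step 2: the aligned vertices.** Assume $s\ge1$, and drop the superscript $\lambda$. By (A1) there is a law $\sigma\le C\min\{P,Q,\pi\}$. Take $\sigma=\pi$ in case (a), and the blur of one possible trajectory in case (b). Let $\mathcal B=\{y:s\mu(y)>n\pi(y)\}$ and $\chi=\sum_{\mathcal B}\nu^2/\mu$. Then
$$s\chi+\frac{s^2}n\sum_{\mathcal B^c}\frac{\nu^2}\pi\le2D_1^2 . \tag{4}$$
Define probability laws
$$P^\circ=P-(P-Q)^+1_{\mathcal B}+a\sigma,\qquad Q^\circ=Q-(Q-P)^+1_{\mathcal B}+a'\sigma,$$
where $a$ and $a'$ are the removed masses. By Cauchy–Schwarz, $a^2,a'^2\le\chi$. Since $P\ge\mu$ wherever $P>Q$, we get $\chi^2(P^\circ\|P)\le C\chi$.

Thus $s$ independent rows from $P^\circ$ are within Hellinger distance $CD_1$ of $s$ rows from $P$. Their $\chi^2$ divergence from the latter is at most $e^{CD_1^2}$, so they are contiguous with respect to the latter when $D_1$ is bounded. The same holds for $Q^\circ$ and $Q$.

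It remains to move the aligned rows from $P^\circ$ to $Q^\circ$ while the shuffled vertices follow $Q$. Put
$$\nu^\circ=Q^\circ-P^\circ=\nu1_{\mathcal B^c}+(a'-a)\sigma .$$
The rows of the table are exchangeable, so their histogram is sufficient. Let $F_\theta$ be its law when the aligned rows follow $P^\circ+\theta\nu^\circ$, a law that dominates $c\sigma$.

Apply Lemma 2 to the shuffled vertices. In each column the free points occupy an independent uniform subset of the shuffled rows. By Hoeffding's inequality for sampling without replacement, at least $G-1\asymp n$ rows consist entirely of free points, except with probability $e^{-cn}$. These rows are independent draws from $\pi$ and are independent of the other rows.

Replace one aligned row by a further draw from $\pi$. Let $\Xi$ be the resulting histogram, and let $Y^1,\dots,Y^G$ be these rows of law $\pi$. By size-biasing, the hypotheses of Lemma 3 hold with
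$$V=\frac sG\sum_{i\le G}\frac{\nu^\circ(Y^i)}{\pi(Y^i)},\qquad\Omega=\Big\{\frac1G\sum_{i\le G}\frac{\sigma(Y^i)}{\pi(Y^i)}\ge\frac12\Big\}.$$
Indeed $\mathbb P(\Omega^c)\le e^{-cn}$, and (4) gives $\|V\|_2\le CD_1\le C\sqrt n$.

On $\mathcal B^c$ we have $|\nu|\le2n\pi/s$. So $V$ is a sum of independent centered terms bounded by $C$, and Bernstein's inequality gives $\|V\|_q\le C(\sqrt qD_1+q)$. Lemma 3 now gives Hellinger distance at most $CD_1+\varepsilon_n$, and mutual contiguity when $D_1$ is bounded.

**Conclusion.** Describe a table by the pair (law of the aligned rows, law of the shuffled vertices), and consider the chain
$$(P,P),\quad(P^\circ,P),\quad(P^\circ,Q),\quad(Q^\circ,Q),\quad(Q,Q).$$
The triangle inequality gives the upper bound. If $D(4\lambda)$ is bounded, then $(P^\circ,P)$ is contiguous with respect to both ends of the chain, which excludes a consistent test. For $s=0$, only Step 1 is needed. ∎

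### A.4 Proof of Theorem 1: lower bound and sufficiency

By (A3) and Proposition 1(b), we may assume that we observe the table at level $4\lambda=c\Delta$. We then know the vector $\zeta_t$ for every entry.

Say that a statistic has *separation* $\kappa$ if its means under the two hypotheses differ by at least $\kappa$ times the larger standard deviation. Chebyshev's inequality then gives a test with total error at most $8/\kappa^2$. Writing the difference of the two laws as $(\sqrt{F'}-\sqrt F)(\sqrt{F'}+\sqrt F)$ and using Cauchy–Schwarz gives $H\ge c\min\{1,\kappa\}$. It therefore suffices to achieve separation $c\min\{D,D^{1/m^2}\}$, where $D=D(\lambda)$.

**Step 1: a statistic that ignores labels.** Make $\bigoplus_{S\subseteq[m]}\mathcal H_S$, with $\mathcal H_\emptyset=\mathbb R$, a commutative algebra by setting
$$(ab)_S=\sum_{U\subseteq S}a_U\otimes b_{S\setminus U}.$$
Then $\|ab\|\le C\|a\|\|b\|$. If $a_\emptyset=1$, then $(a-1)^{m+1}=0$, so all real powers of $a$ are finite binomial series.

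For a random vector $\xi$, put $[\xi]^2=\sup_{\|u\|\le1}\mathbb E\langle u,\xi\rangle^2$. For independent vectors, $[\xi\otimes\xi']\le[\xi][\xi']$.

For the true vertex $i$, define $z^i$ by $z^i_\emptyset=1$ and $z^i_S=n^{-|S|/2}\zeta^i_S$. The product $Z=\prod_iz^i$ has components
$$Z_S=\bigotimes_{t\in S}\Big(n^{-1/2}\sum_i\zeta_t^i\Big),$$
so it can be computed without labels. Let $a_P=\mathbb E_Pz^i$ and $a_Q=\mathbb E_Qz^i$. By Lemma 1(i) and Definition 2,
$$[z^i-1],\ \|a_P-1\|,\ \|a_Q-1\|\le Cn^{-1/2},\qquad n\|a_Q-a_P\|=D_0 . \tag{5}$$

Define the Wick product $W^P=Za_P^{-n}=\prod_i(1+\xi^i)$, where $\xi^i=(z^i-a_P)a_P^{-1}$. Under $P$, the $\xi^i$ are independent and centered, with $\xi^i_\emptyset=0$ and $[\xi^i]^2\le C/n$. For $S\neq\emptyset$,
$$W^P_S=\sum_{\{S_1,\dots,S_j\}}\ \sum_{i_1,\dots,i_j\text{ distinct}}\xi^{i_1}_{S_1}\otimes\cdots\otimes\xi^{i_j}_{S_j},$$
where the outer sum runs over partitions of $S$. Terms with different index sets are uncorrelated. So for each partition, the inner sum has $[\,\cdot\,]^2\le j!\,n^j(C/n)^j$. Therefore
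$$\mathbb E_PW^P_S=0,\qquad[W^P_S]\le C\quad\text{under }P. \tag{6}$$
The same holds for $W^Q=Za_Q^{-n}$ under $Q$.

Let $\delta=(a_Qa_P^{-1})^n$, so that $W^P=W^Q\delta$. Put $e_j=\max_{|U|\le j}\|\delta_U\|$, so that $e_0=1$. By (6), the statistic
$$\big\langle\delta_S/\|\delta_S\|,\,W_S^P\big\rangle$$
has mean $0$ under $P$ and mean $\|\delta_S\|$ under $Q$. Both of its standard deviations are at most $Ce_{|S|-1}$.

To compare $\delta$ with $D_0$, note that
$$n(a_Q-a_P)=a_P\sum_{j=1}^mn\binom{1/n}j(\delta-1)^j,\qquad\Big|n\binom{1/n}j\Big|\le1 .$$
Hence $D_0\le C\max\{\|\delta-1\|,\|\delta-1\|^m\}$.

If $e_m=1$, the nonempty $S$ that maximizes $\|\delta_S\|$ gives separation $cD_0$. If $e_m>1$, some $j$ has $e_j/e_{j-1}\ge e_m^{1/m}>1$. The set attaining $e_j$ then has size $j$, and it gives separation $cD_0^{1/m^2}$.

**Step 2: a statistic that uses the labels.** Let $g=s\nu^\lambda/(n\pi^\lambda+s\mu^\lambda)$. Then
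$$s\sum g\,\nu^\lambda=D_1^2=n\|g\|^2+s\sum g^2\mu^\lambda,$$
with the norm taken in $\mathcal H_{[m]}$. Let $\Phi$ be the sum, over the observed rows, of $\langle g,\bigotimes_t\zeta_t\rangle$ evaluated at the entries of the row. The aligned rows contribute a difference of means $D_1^2$ and a variance at most $2D_1^2$.

The $n'=n-s$ shuffled rows are independent of the aligned ones. They contribute
$$\Phi'=\sum_ih(\sigma_1(i),\dots,\sigma_m(i)),\qquad h(i_1,\dots,i_m)=\Big\langle g,\bigotimes_t\zeta_t^{i_t}\Big\rangle,$$
where the $\sigma_t$ are independent uniform permutations.

Condition on all the $\zeta^i_t$, and let $h=\sum_Uh_U$ be the Hoeffding decomposition on $[n']^m$. Two distinct rows have covariance $\sum_{U\ne\emptyset}(1-n')^{-|U|}\|h_U\|^2$. So the conditional variance of $\Phi'$ is at most $2n'$ times the average of $h^2$.

The tuples with exactly $j$ distinct indices form a fraction at most $Cn^{j-m}$ of all tuples. For each of them, Lemma 1(i) and independence across vertices give $\mathbb Eh^2\le Cn^{m-j}\|g\|^2$. The expected conditional variance is therefore at most $Cn\|g\|^2\le CD_1^2$.

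The conditional mean of $\Phi'$ is $n'^{\,1-m/2}\langle g,Z_{[m]}\rangle$, where the objects of Step 1 are now built from the $n'\asymp n$ shuffled vertices. Let $a$ denote $a_P$ or $a_Q$. Expanding $a^{n'}=\sum_j\binom{n'}j(a-1)^j$ and using (5), we get
$$\|(a^{n'})_U\|\le Cn^{|U|/2},\qquad\|(a_Q^{n'}-a_P^{n'})_{[m]}\|\le Cn^{(m-1)/2}D_0 .$$
Under either hypothesis, $Z$ is the corresponding Wick product times $a^{n'}$. So (6) gives $[Z_{[m]}-\mathbb EZ_{[m]}]\le Cn^{(m-1)/2}$. The conditional mean thus has variance at most $Cn\|g\|^2\le CD_1^2$. Its two expectations differ by at most $C\sqrt n\,\|g\|D_0\le CD_0D_1$.

Altogether, the means of $\Phi$ differ by at least $D_1^2-CD_0D_1$, and its variances are at most $CD_1^2$. If $D_1\ge2CD_0$, then $\Phi$ has separation $cD$. Otherwise $D_0\ge cD$, and Step 1 applies. ∎

### A.5 Proofs of Corollary 1, Theorem 2 and Corollary 2

*Corollary 1.* The terms of $D_0^2$ with $|S|<k$ vanish. Bound the others by (2) and apply Theorem 1. ∎

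*Theorem 2.* Condition (A2) holds with $L=\eta n/\sqrt\Delta\ge\eta\sqrt n$, and (A3) is automatic. For bounded continuous $\varphi$ and any fixed finite signed measure $\omega$,
$$\sum_y\varphi(y/\lambda)\,\omega^\lambda(y)\to\int\varphi\,d\omega\qquad(\lambda\to\infty). \tag{7}$$
In particular $\liminf\|\nu^\lambda\|_1>0$. Cauchy–Schwarz gives $D_1^2\ge s^2\|\nu^\lambda\|_1^2/(2n)$, which proves part i.

If $\nu_S$ has a density in $L^2(\pi_S)$, its norm bounds $\|f_S^\lambda\|$ by Jensen's inequality. Conversely, suppose $\|f_S^\lambda\|\le R$ along a sequence $\lambda\to\infty$. Then (7) gives $|\int\varphi\,d\nu_S|\le R\|\varphi\|_{L^2(\pi_S)}$, so $\nu_S$ has a density of norm at most $R$. Thus $\|f_S^\lambda\|\to\infty$ exactly when there is no such density, and $\liminf\|f_S^\lambda\|>0$ when $\nu_S\ne0$.

By (2), the terms with $|S|\ge3$ contribute at most $Cn/L^2\le C$ to $D_0^2$. Part ii now follows from Theorem 1. Under the hypotheses of part iii, $D^2=O(1+s^2/n)$, so Theorem 1 and part i give the claim. ∎

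*Corollary 2.* In each model, all candidate changepoints give the same finite support. In London, a trajectory that has taken $j$ steps by time $t-1$ and $j+1$ steps by time $t+1$ may have taken either number by time $t$. At $t=m$ the last step is free. In Atlanta, a constant trajectory may visit a neighboring state at the single time $t$. So (A1b) holds for small $\eta$, and so does the mass condition of Theorem 2.

Distinct London LPPs have different means at time $m$. Hence $D_0\to\infty$, and Theorem 1 applies for every $s$. Distinct Atlanta LPPs satisfy the hypotheses of Theorem 2(iii). Finally, finitely many hypotheses can be identified consistently exactly when every pair can be tested consistently. ∎

### A.6 Proofs of Theorem 3 and Corollary 3

*Theorem 3.* All one-time marginals equal $\mu_0$. The sets $U$ of size zero or one give the product law, so (A1a) holds for small $\eta$. Condition (A2) holds with $L=cn/K$.

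Let $\bar x$ be the mean of $\mu_0$. The value of $\langle x,\bar x\rangle$ at the $a$th atom increases strictly with $a$ and is at most $b\bar x_d/2$. On the cube it is at least $b\bar x_d$. By a Chernoff bound, thresholding the degrees verifies (A3).

Let $P_{(U)}$ be the law of a trajectory given $U$. Then
$$P-Q=2^{1-k}\sum_U(-1)^{|U|}P_{(U)}=2^{1-k}\int\bigotimes_{t=1}^k(\mu_0-\delta_z)\,\mu_0(dz),$$
so $\nu_S=0$ for $S\ne[k]$. We also have $D_1^2\le\min\{4s,\ s^2\|f^\lambda_{[k]}\|^2/n\}$. Together with (2), this gives $D^2\le CJ_n$.

For the reverse bound, let $\mathcal E$ be the event that $\|y_t-y_1\|\le M\sqrt\lambda$ for all $t$ and that $y_1/\lambda$ lies within $b/4$ of the cube. For a large constant $M$, Chebyshev's inequality gives $P^\lambda_{([k])}(\mathcal E)\ge1/4$.

The cube gives each lattice point $\mu_0^\lambda$-mass at most $C\lambda^{-d}$. The atoms are at distance at least $b/2$ from the cube, so they contribute total mass at most $e^{-c\lambda}$ to the relevant region. A ball of radius $2M\sqrt\lambda$ there thus has mass at most $C/K$. It follows that $\pi^\lambda(\mathcal E)\le CK^{1-k}$, and that $P^\lambda_{(U)}(\mathcal E)\le C/K$ for $U\ne[k]$. Hence $|\nu^\lambda(\mathcal E)|\ge c$.

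Cauchy–Schwarz on $\mathcal E$ now gives
$$D_0^2\ge c\,n^{2-k}K^{k-1},\qquad D_1^2\ge\frac{c\,s^2}{nK^{1-k}+s}.$$
So $D(\lambda)^2\asymp J_n$ whenever $\lambda\asymp\Delta$. Since $J_n\ge n^{2-k}$, the error $\varepsilon_n$ is negligible, and Theorem 1 gives the result. ∎

*Corollary 3.* The observed blocks are independent. Let $\hat\tau$ maximize the likelihood. The square root of the likelihood ratio of $\tau+j$ to $\tau$ is a nonnegative supermartingale in $j$ with mean $(1-H_n^2)^j$, and the same holds for $\tau-j$. The maximal inequality gives
$$\mathbb P(|\hat\tau-\tau|\ge j)\le2(1-H_n^2)^j .$$
The risk is therefore at most $\min\{B,2H_n^{-2}\}$.

Conversely, two changepoints at distance $j=\min\{B-2,\lceil H_n^{-2}\rceil\}$ give laws with Hellinger affinity $(1-H_n^2)^j\ge1/8$. Le Cam's two-point bound gives risk at least $cj$. The Paris rate follows from Theorem 3 with $K=\sqrt n$. ∎
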